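\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathtools,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}

\begin{document}

\title[Independent Stationary Skew-Diagonals]{A Support Dichotomy for Random Matrices with Independent Stationary Skew-Diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the limiting spectral distributions of real symmetric random matrices with independent skew-diagonals, whose entries have mean zero, variance one and uniformly bounded moments. We assume that the upper half of each skew-diagonal is weakly stationary, with a covariance function that may vary arbitrarily with the skew-diagonal and the matrix size. We show that every limiting distribution is either supported in $[-4,4]$ or has tails of Gaussian order. The first case occurs exactly when the weak variance of the matrices tends to zero. The lower bound on the tails does not require stationarity. We also construct ensembles of this type whose limits have bounded support and share their first seven moments with the semi-circle distribution, but differ from it.
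\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of a large symmetric matrix with independent, suitably normalized entries follow the semi-circle distribution on $[-2,2]$, see \cite{Wigner}. Dependence between the entries can change this limit, and it can make its support unbounded. Answering a question of Bai \cite{Bai}, Bryc, Dembo and Jiang \cite{BDJ} showed that random Toeplitz and Hankel matrices have limiting spectral distributions, both of unbounded support.

Friesen and L\"owe \cite{FL1,FL2} connected Wigner and Toeplitz matrices through ensembles with independent diagonals. Schubert \cite{Sch} treated independent skew-diagonals and found two regimes. If the correlations along the skew-diagonals decay, the limit is the semi-circle distribution. If they are all equal and converge to $c>0$, the limit $\nu_c$ is a free convolution of rescaled semi-circle and Hankel distributions, and its support is unbounded. A similar alternative appears in \cite{BLMST}, where the entries of structured matrices are multiplied by independent random signs.

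These results suggest two questions. Which correlations make the support unbounded? Is the semi-circle the only limit with bounded support?

In this paper we answer both questions for ensembles in which the upper half of every skew-diagonal is weakly stationary. Each skew-diagonal may have its own covariance function, and no decay, positivity or convergence of the covariances is assumed. The decisive quantity is the \emph{weak variance} of the normalized matrix $X_n$,
\begin{equation}\label{weak}
w_n^2\coloneqq\max\bigl\{\E|u^TX_nv|^2:\ u,v\in\C^n,\ \|u\|_2=\|v\|_2=1\bigr\}.
\end{equation}
If $w_n\to w>0$, a limiting distribution gives mass at least $\exp(-(1+o(1))t^2/w^2)$ to the complement of $[-t,t]$. This lower bound holds without stationarity. If $w_n\to0$, the limit is supported in $[-4,4]$. Hence no limit in the stationary class has a large but bounded support, and none has an unbounded support with tails lighter than all Gaussian ones.

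The answer to the second question is negative. We place a sinusoid with random amplitude and phase on each skew-diagonal, and we read its frequency off the digits of the index of the skew-diagonal in base $\lfloor\sqrt n\rfloor$. The limit is supported in $[-2\sqrt2,2\sqrt2]$, and its eighth moment exceeds that of the semi-circle.

The closest general result we know is due to Bandeira, Boedihardjo and van Handel \cite{BBvH}. They show that a Gaussian matrix behaves like its free counterpart when the covariance matrix of its entries has small norm. In the present setting this criterion can only produce the semi-circle. That norm dominates $w_n^2$, and in our examples it stays bounded away from zero.

We use the method of moments, as in \cite{BDJ,Sch}. The main difficulty is that $w_n\to0$ does not remove all crossing pair partitions. We show that it removes those whose crossing graph contains an odd cycle. Only exponentially many partitions remain, which bounds the support. To treat an odd cycle we attach a frequency to each of its blocks, shorten the cycle to a triangle by Fourier analysis, and write the triangle as a trace. This gives a bound by the weak variance of a different ensemble, in which all frequencies are doubled. We return to the original ensemble by means of the Balog--Szemer\'edi--Gowers theorem.

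Several ideas come from earlier work. Weighting crossings by commutation factors goes back at least to Speicher \cite{Speicher}; see \cite{BKNPW} for recent matrix models of this kind. Bipartite crossing graphs also govern the central limit theorem for tensor products of free variables \cite{LSY}. A variational constant of the type \eqref{weak} determines the top eigenvalue of random Toeplitz matrices \cite{SV}. The passage from large Fourier coefficients to additive quadruples in Lemma~\ref{halving} is modelled on Gowers' argument \cite{Gowers}; see also \cite{GT} and, for Weyl operators, \cite{AD}.

Section~\ref{sec_main} contains the assumptions and the theorems. In Section~\ref{sec_prelim} we express the moments through pair partitions. Their contributions are analyzed in Section~\ref{sec_moments}, and the theorems are proved in Section~\ref{sec_proofs}.

\section{Main Results}\label{sec_main}

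Let $a_n(p,q)=a_n(q,p)$, $1\le p,q\le n$, be real random variables and put
\[
X_n\coloneqq n^{-1/2}\bigl(a_n(p,q)\bigr)_{1\le p,q\le n}.
\]
We always work under the three basic assumptions of \cite{Sch}:
\begin{enumerate}
\item[(A1)] $\E\,a_n(p,q)=0$ and $\E\,a_n(p,q)^2=1$ for all $n,p,q$.
\item[(A2)] $\sup_{n,p,q}\E|a_n(p,q)|^k<\infty$ for every $k$.
\item[(A3)] For each $n$, the skew-diagonals $\{a_n(p,q):p+q=r\}$, $2\le r\le 2n$, are independent.
\end{enumerate}
The stationarity condition is the following.
\begin{enumerate}
\item[(S)] For all $n$ and $2\le r\le 2n$ there is a positive semi-definite function $\rho_{n,r}:\Z\to\mathbb R$ such that
\[
\Cov\bigl(a_n(p,q),a_n(p',q')\bigr)=\rho_{n,r}(p-p')
\]
whenever $p\le q$, $p'\le q'$ and $p+q=p'+q'=r$.
\end{enumerate}

\begin{remark}
By Carath\'eodory's extension theorem, (S) just says that this covariance is a function of $n$, $r$ and $|p-p'|$. It therefore covers the constant correlations of condition (C2) in \cite{Sch}. It also covers the stationary Gaussian Markov processes given there as examples for the decay condition (C1).
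\end{remark}

Let $\mu_n$ be the empirical eigenvalue distribution of $X_n$. We call $\nu$ a \emph{limit law} if $\E\mu_n\to\nu$ weakly along an infinite set $\mathcal N\subset\mathbb N$. In this situation we write
\[
w\coloneqq\limsup_{n\in\mathcal N}w_n .
\]
Limit laws always exist, since $\E\mu_n$ has second moment one. Our first theorem bounds their tails.

\begin{theorem}\label{thm_lower}
Assume (A1)--(A3) and let $\nu$ be a limit law with $w>0$. Then
\[
-\frac1{w^2}\le\liminf_{t\to\infty}\frac{\log\nu(|x|>t)}{t^2}
\le\limsup_{t\to\infty}\frac{\log\nu(|x|>t)}{t^2}\le-1 .
\]
\end{theorem}

Under (S), a non-vanishing weak variance is the only way to obtain mass outside $[-4,4]$.

\begin{theorem}\label{thm_dich}
Assume (A1)--(A3) and (S), and let $\nu$ be a limit law. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\nu$ has bounded support;
\item[(ii)] $w=0$;
\item[(iii)] $\nu$ is supported in $[-4,4]$.
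\end{enumerate}
If they hold, the moments of $\nu$ of order at most seven are those of the standard semi-circle distribution. If they fail, there is $C<\infty$ such that $e^{-Ct^2}\le\nu(|x|>t)\le e^{-t^2/2}$ for all large $t$.
\end{theorem}

We now show that ``$\nu$ is the semi-circle distribution'' cannot be added to this list, and that seven cannot be replaced by eight. Let $m\coloneqq\lfloor\sqrt n\rfloor$. Write an integer $r\ge0$ as $r=r'+mr''$ with $0\le r'<m$, and set
\begin{equation}\label{theta}
\theta_r\coloneqq\frac{r''}{m}-\frac{r'}{m^2}.
\end{equation}
Let $Y_r$, $\tilde Y_r$ and $W_{pq}$ be independent standard Gaussian variables. For $0<c\le1$, $p\le q$ and $r=p+q$ define
\begin{equation}\label{example}
a_n(p,q)\coloneqq\sqrt c\,\bigl(Y_r\cos(2\pi\theta_rp)+\tilde Y_r\sin(2\pi\theta_rp)\bigr)+\sqrt{1-c}\;W_{pq}.
\end{equation}
This ensemble satisfies (A1)--(A3) and (S), with $\rho_{n,r}(\tau)=c\cos(2\pi\theta_r\tau)$ for $\tau\ne0$.

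\begin{theorem}\label{thm_example}
For the ensemble \eqref{example}, $\mu_n$ converges weakly almost surely to a non-random symmetric measure $\beta_c$ supported in $[-2\sqrt2,2\sqrt2]$. The moments of $\beta_c$ of orders $2,4,6,8$ are
\[
1,\qquad 2,\qquad 5,\qquad 14+\kappa c^4,
\]
where $\kappa>0$ is an absolute constant. In particular, the measures $\beta_c$, $0<c\le1$, differ from each other and from the semi-circle distribution.
\end{theorem}

\begin{remark}
If all $\theta_r$ are replaced by $0$, then \eqref{example} satisfies (C2) and has the limit $\nu_c$ of \cite{Sch}. For that ensemble the choice $u=v=n^{-1/2}(1,\dots,1)$ gives $w^2\ge2c/3$. Theorem~\ref{thm_lower} thus yields
\[
\nu_c(|x|>t)\ge\exp\Bigl(-\Bigl(\frac3{2c}+o(1)\Bigr)t^2\Bigr),
\]
a quantitative form of the unboundedness proved in \cite[Theorem 2.4]{Sch}.
\end{remark}

\section{Preliminaries, Notation and Combinatorics}\label{sec_prelim}

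We write $e(x)\coloneqq\exp(2\pi\mathrm ix)$ and drop the index $n$ from $\rho_{n,r}$. Constants in $O(\cdot)$ may depend on the order of the moment under consideration.

\subsection{Reduction to balanced pair partitions}
Let $\pi$ be a pair partition of $\{1,\dots,2k\}$. Let $S_n(\pi)$ be the set of $(p_1,\dots,p_{2k})\in\{1,\dots,n\}^{2k}$ with $p_i+p_{i+1}=p_j+p_{j+1}$ for all blocks $\{i,j\}$, where $p_{2k+1}\coloneqq p_1$. Different blocks may have the same sum. Put
\[
t_n(\pi)\coloneqq\frac1{n^{k+1}}\sum_{S_n(\pi)}\ \prod_{\{i,j\}\in\pi}\E\bigl[a_n(p_i,p_{i+1})a_n(p_j,p_{j+1})\bigr].
\]
We call $\pi$ \emph{balanced} if each block consists of an odd and an even number. The set $\mathcal B(2k)$ of balanced pair partitions has $k!$ elements. The next lemma is the usual first step, cf.~\cite{BDJ} and \cite[Section 3.1]{Sch}.

\begin{lemma}\label{reduction}
Assume (A1)--(A3). The odd moments of $\E\mu_n$ tend to zero, and
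\[
\frac1n\E\tr X_n^{2k}=\sum_{\pi\in\mathcal B(2k)}t_n(\pi)+o(1).
\]
Moreover $|t_n(\pi)|\le1$, and $t_n(\pi)=1$ if $\pi$ is non-crossing.
\end{lemma}

\begin{proof}
Expand $\E\tr X_n^l$ and group the tuples $(p_1,\dots,p_l)$ by the partition that records which of the sums $p_i+p_{i+1}$ coincide. A partition with $j$ blocks belongs to at most $n^{j+1}$ tuples. Indeed, a tuple is determined by $p_1$ and by those $p_{i+1}$ for which $i$ is the first element of its block.

Partitions with a singleton contribute zero by (A1) and (A3). Those with fewer than $l/2$ blocks are negligible by (A2). Only pair partitions remain, and for them the expectation factorizes. Allowing different blocks to have equal sums adds $O(n^k)$ tuples if $l=2k$. The same count gives $\#S_n(\pi)\le n^{k+1}$, so $|t_n(\pi)|\le1$.

If $\pi$ is not balanced, the identity $\sum_i(-1)^i(p_i+p_{i+1})=0$ is a non-trivial linear relation between the $k$ block sums. Hence $\#S_n(\pi)=O(n^k)$.

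Finally, a block $\{i,i+1\}$ forces $p_i=p_{i+2}$, leaves $p_{i+1}$ free and has covariance one. Removing such blocks one at a time gives $t_n(\pi)=1$ for non-crossing $\pi$.
\end{proof}

All moments of $\E\mu_n$ are bounded in $n$, so along $\mathcal N$ they converge to the moments of the limit law $\nu$. In particular,
\begin{equation}\label{factorial}
\int x^{2k}\,d\nu\le k!,
\end{equation}
and $\nu$ is determined by its moments.

\subsection{Crossing graphs}
Two blocks $\{i<j\}$ and $\{i'<j'\}$ \emph{cross} if $i<i'<j<j'$ or $i'<i<j'<j$. The \emph{crossing graph} of $\pi$ has the blocks as vertices and the crossing pairs as edges. A \emph{proper coloring} is a map $\chi:\pi\to\{-1,1\}$ that takes different values on crossing blocks. We call $\pi$ \emph{bipartite} if it has a proper coloring.

\begin{lemma}\label{counting}
\begin{enumerate}
\item[(i)] There are at most $16^k$ pairs $(\pi,\chi)$ of a pair partition of $\{1,\dots,2k\}$ and a proper coloring of it.
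\item[(ii)] For $k\le4$, the only bipartite elements of $\mathcal B(2k)$ with a crossing are
\[
\pi_0\coloneqq\bigl\{\{1,6\},\{2,5\},\{3,8\},\{4,7\}\bigr\}
\]
and its cyclic shift by one.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each of the $2k$ positions, record the color of its block and whether it is the smaller element of that block. Blocks of the same color do not cross, so they can be recovered by matching brackets. There are at most $4^{2k}$ records.

(ii) An even number of points lies between the two elements of a block of a balanced partition. Hence all degrees in the crossing graph are even. If the graph has an edge, it therefore contains a cycle, whose length is at least four in the bipartite case. Thus $k=4$ and every block is crossed. No block is then a pair of cyclic neighbors, so all blocks have the form $\{i,i+3\}$ modulo $8$. These pairs are the edges of a cycle of length eight, which has exactly two perfect matchings.
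\end{proof}

\subsection{Lags}\label{sec_lags}
Assume (S) and fix $\pi\in\mathcal B(2k)$. Let $b(l)$ be the block containing $l$, and let $r_b$ be the sum belonging to the block $b$. The recursion $p_{l+1}=r_{b(l)}-p_l$ expresses each $p_l$ as an integer linear form in
\[
\mathbf x\coloneqq\bigl(p_1,(r_b)_{b\in\pi}\bigr),
\]
in which $p_1$ has coefficient $(-1)^{l-1}$. Since $\pi$ is balanced, $p_{2k+1}=p_1$ holds identically.

Call a block $b=\{i<j\}$ \emph{parallel} at $\mathbf x$ if $(p_i-p_{i+1})(p_j-p_{j+1})>0$. By (S), the covariance belonging to $b$ is
\[
\rho_{r_b}\bigl(\min(p_i,p_{i+1})-\min(p_j,p_{j+1})\bigr).
\]
As $\rho_{r_b}$ is even, this equals $\rho_{r_b}(p_i-p_j)$ if $b$ is parallel, and $\rho_{r_b}(p_i-p_{j+1})$ otherwise.

For $T\subset\pi$, let $\Omega_T\subset(0,1]\times(0,2]^k$ be the set of real $\mathbf x$ at which all $p_l$ lie in $(0,1]$ and $T$ is the set of parallel blocks. Up to its boundary, $\Omega_T$ is a finite union of polytopes. Define the \emph{lags}
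\[
\ell_b^T\coloneqq p_i-p_j\quad(b\in T),\qquad \ell_b^T\coloneqq p_i-p_{j+1}\quad(b\notin T).
\]
On $\Omega_T$ we have $|\ell_b^T|\le1/2$, because both minima lie in $[\max(0,r_b-1),r_b/2]$. With this notation,
\begin{equation}\label{tn}
t_n(\pi)=\sum_{T\subset\pi}\frac1{n^{k+1}}\sum_{\mathbf x\in\Z^{k+1}}\mathbf 1_{\Omega_T}(\mathbf x/n)\prod_{b\in\pi}\rho_{r_b}\bigl(\ell_b^T(\mathbf x)\bigr).
\end{equation}
The lags have the following two properties.
\begin{enumerate}
\item[(L1)] If $b\in T$, the coefficient of $p_1$ in $\ell_b^T$ is $\pm2$.
\item[(L2)] If $b\notin T$, then $\ell_b^T=\sum_{b'}\varepsilon_{bb'}r_{b'}$. Here $\varepsilon_{bb'}=0$ unless $b$ and $b'$ cross, and
\[
\varepsilon_{bb'}=-\varepsilon_{b'b}=(-1)^{i+i'}\qquad\text{for } b=\{i,j\},\ b'=\{i',j'\},\ i<i'<j<j'.
\]
\end{enumerate}
Property (L1) holds because $i$ and $j$ have different parity. For (L2), the recursion gives
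\[
p_i-p_{j+1}=\sum_{l=i}^{j}(-1)^{i+l}r_{b(l)},
\]
and the two terms of any block contained in $[i,j]$ cancel. For the crossing pair in (L2), the remaining coefficients are $(-1)^{i+i'}$ and $(-1)^{i'+j}=-(-1)^{i+i'}$.

We will also use the following \emph{reduction to boxes}. Consider a sum $n^{-k-1}\sum_{\mathbf x}\Psi(\mathbf x/n)G_n(\mathbf x)$, where $|G_n|\le1$ and $\Psi$ is a fixed Riemann integrable function on $(0,1]\times(0,2]^k$. Replacing $\Psi$ by a suitable step function changes the sum by an arbitrarily small amount for all large $n$. To find the limit of such a sum, it therefore suffices to treat indicator functions of products of intervals.

\section{The Contributions of the Pair Partitions}\label{sec_moments}

\subsection{Odd cycles}
This subsection is deterministic. Let $N$ be odd, $\Z_N\coloneqq\Z/N\Z$ and $e_N(x)\coloneqq e(x/N)$. For $z=(r,\xi)$ and $y=(d,\eta)$ in $\Z_N^2$ let $[z,y]\coloneqq r\eta-d\xi$. For $g:\Z_N^2\to\C$ put
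\[
\|g\|^2\coloneqq\frac1N\sum_z|g(z)|^2,\qquad
\hat g(y)\coloneqq\frac1N\sum_zg(z)e_N([z,y]).
\]
Plancherel's theorem gives $\|\hat g\|=\|g\|$. Fix a function $f:\Z_N^2\to[0,1]$ with $\sum_zf(z)\le N$. For $u,v:\Z_N\to\C$ define
\[
A_{u,v}(r,\xi)\coloneqq\sum_xu(x)v(r-x)e_N(\xi x),
\]
and for $j\in\{1,2,4\}$ let
\[
s_j\coloneqq\max_{u,v}\frac1N\sum_{r,\xi}f(r,\xi)\,|A_{u,v}(r,j\xi)|^2 .
\]
The maximum is taken over unit vectors for the Euclidean norm $\|\cdot\|_2$. The number $s_1$ will play the role of the weak variance. By the Cauchy--Schwarz inequality, all $u,v$ satisfy
\begin{equation}\label{l1}
\frac1N\sum_{r,\xi}f(r,\xi)\,|A_{u,v}(r,j\xi)|\le s_j^{1/2}\|u\|_2\|v\|_2 .
\end{equation}

\begin{lemma}\label{odd}
Let $l\ge3$ be odd, let $\sigma_1,\dots,\sigma_l\in\{-1,1\}$, and let $g_1,\dots,g_l:\Z_N^2\to\C$ with $|g_1|\le f$. With $z_{l+1}\coloneqq z_1$, set
\[
\Gamma_l(g_1,\dots,g_l)\coloneqq\frac1{N^l}\sum_{z_1,\dots,z_l}\ \prod_{i=1}^lg_i(z_i)\,e_N\bigl(\sigma_i[z_i,z_{i+1}]\bigr).
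\]
Then $|\Gamma_l(g_1,\dots,g_l)|\le s_2^{1/2}\,\|g_2\|\cdots\|g_l\|$.
\end{lemma}

\begin{proof}
Let $\sigma\coloneqq\sigma_1\cdots\sigma_l$. Since $l$ is odd, $\prod_i(\sigma\sigma_i)=1$. Hence substitutions $z_i\mapsto\pm z_i$ for $i\ge2$ make all signs equal to $\sigma$, and they preserve the norms $\|g_i\|$. After a complex conjugation, if necessary, we may assume that all $\sigma_i=1$.

Let $l=3$ and consider the $N\times N$ matrices
\[
M_i(x,x')\coloneqq\frac1N\sum_\xi g_i(x+x',\xi)\,e_N\bigl(\xi(x-x')\bigr).
\]
As $N$ is odd, the substitution $r_1=x_1+x_2$, $r_2=x_2+x_3$, $r_3=x_3+x_1$ is a bijection of $\Z_N^3$. With $z_i=(r_i,\xi_i)$ it gives
\[
[z_1,z_2]+[z_2,z_3]+[z_3,z_1]=\xi_1(x_1-x_2)+\xi_2(x_2-x_3)+\xi_3(x_3-x_1).
\]
Thus $\Gamma_3=\tr(M_1M_2M_3)$. The Hilbert--Schmidt norm of $M_i$ equals $\|g_i\|$. Furthermore,
\[
u^TM_1v=\frac1N\sum_{r,\xi}g_1(r,\xi)\,e_N(-\xi r)\,A_{u,v}(r,2\xi),
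\]
so the operator norm of $M_1$ is at most $s_2^{1/2}$ by \eqref{l1}. This proves the case $l=3$.

For $l\ge5$ we sum over $z_3$ and substitute $z_4=z_2+y$. This yields
\[
\Gamma_l(g_1,\dots,g_l)=\frac1N\sum_y\hat g_3(y)\,
\Gamma_{l-2}\bigl(g_1,\;g_2\,g_4(\cdot+y),\;g_5\,e_N([y,\cdot]),\;g_6,\dots,g_l\bigr).
\]
Since $\frac1N\sum_y\|g_2\,g_4(\cdot+y)\|^2=\|g_2\|^2\|g_4\|^2$, the claim follows by induction and the Cauchy--Schwarz inequality.
\end{proof}

To pass from $s_2$ to $s_1$ we need a result from additive combinatorics. For a finite subset $B$ of an abelian group, let $\mathcal E(B)$ be the number of solutions of $z_1+z_2=z_3+z_4$ in $B$. The following statement combines the Balog--Szemer\'edi--Gowers theorem with Pl\"unnecke's inequality.

\begin{proposition}[Sections 2.5 and 6.5 in \cite{TV}]\label{BSG}
For every $\gamma>0$ there is $K=K(\gamma)$ with the following property. Every finite subset $B$ of an abelian group with $\mathcal E(B)\ge\gamma|B|^3$ has a subset $B'$ with $|B'|\ge|B|/K$ and $|B'+B'+B'|\le K|B'|$.
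\end{proposition}

\begin{lemma}\label{halving}
For every $\alpha>0$ there is $\alpha'>0$, independent of $N$ and $f$, such that $s_2\ge\alpha$ implies $s_1\ge\alpha'$.
\end{lemma}

\begin{proof}
\emph{Step 1: we show $s_2\le s_4^{1/2}$.} For unit vectors $u,v$ and $t\in\Z_N$, let $u_t(x)\coloneqq u(x)u(x+t)$ and $v_t(x)\coloneqq v(x)v(x-t)$. Then
\[
A_{u,v}(r,2\xi)^2=\sum_te_N(2\xi t)\,A_{u_t,v_t}(r,4\xi).
\]
We have $\sum_t\|u_t\|_2^2=\sum_t\|v_t\|_2^2=1$, so \eqref{l1} with $j=4$ gives the claim.

\emph{Step 2: a change of scale.} If $\tilde u(2x)\coloneqq u(x)$ and $\tilde v(2x)\coloneqq v(x)$, then $A_{u,v}(r,4\xi)=A_{\tilde u,\tilde v}(2r,2\xi)$. Put $\delta\coloneqq\alpha^2/3$. By Step 1 there are unit vectors $u,v$ such that $P\coloneqq|A_{u,v}|^2$ satisfies
\begin{equation}\label{dilated}
\frac1N\sum_zf(z)P(2z)\ge3\delta .
\end{equation}
We have $0\le P\le1$ and $\sum_zP(z)=N$. Every translate of $P$ is obtained by modulating $u$ and translating $v$, so
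\begin{equation}\label{translate}
s_1\ge\frac1N\sum_zf(z)P(z+y)\qquad\text{for all }y\in\Z_N^2 .
\end{equation}
Expanding the square gives
\[
\hat P(d,\eta)=\Bigl(\sum_xu(x+d)\overline{u(x)}e_N(\eta x)\Bigr)\Bigl(\sum_xv(x-d)\overline{v(x)}e_N(\eta x)\Bigr).
\]
Each factor has modulus at most one, and its squared modulus sums to $N$ over $(d,\eta)$. Hence $\sum|\hat P|^{4/3}\le\sum|\hat P|\le N$.

\emph{Step 3: a set with many additive quadruples.} Let $B$ be the set of $z$ with $f(z)\ge\delta$ and $P(2z)\ge\delta$. Its complement contributes at most $2\delta$ to \eqref{dilated}, so $|B|\ge\delta N$. Let $g$ be the indicator function of $\{2z:z\in B\}$. Since $N$ is odd, $\sum|\hat g|^4=\mathcal E(B)/N^2$. By Plancherel's theorem and H\"older's inequality,
\[
\delta|B|\le\sum_zg(z)P(z)\le\bigl(\mathcal E(B)/N^2\bigr)^{1/4}N^{3/4}.
\]
It follows that $\mathcal E(B)\ge\delta^4|B|^4/N\ge\delta^5|B|^3$.

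\emph{Step 4: from the dilation to a translation.} Take $K=K(\delta^5)$ and $B'$ from Proposition~\ref{BSG}. On $B'\times B'$ the expression $z_1+2z_2$ takes at most $K|B'|$ values. By the Cauchy--Schwarz inequality, the equation $z_1+2z_2=z_3+2z_4$ has at least $|B'|^3/K$ solutions in $B'$.

This number of solutions equals $\sum_yR(y)^2$, where $R(y)$ counts the pairs $z,\tilde z\in B'$ with $2\tilde z-z=y$. As $\sum_yR(y)=|B'|^2$, some $y$ has $R(y)\ge|B'|/K\ge\delta N/K^2$. For this $y$ there are $R(y)$ different points $z$ with $f(z)\ge\delta$ and $P(z+y)=P(2\tilde z)\ge\delta$. Now \eqref{translate} gives $s_1\ge\delta^3/K^2$.
\end{proof}

\subsection{The contributions under (S) when the weak variance vanishes}
Assume (A1)--(A3) and (S), and let $N\coloneqq2n+1$. For $2\le r\le2n$ define
\[
f(r,\xi)\coloneqq\frac1{Nn}\sum_{x,x'=1}^n\rho_r(x-x')\,e_N\bigl(-\xi(x-x')\bigr),
\]
and put $f(0,\xi)=f(1,\xi)=0$. Then $f\ge0$, since $\rho_r$ is positive semi-definite. Fourier inversion gives
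\begin{equation}\label{fejer}
\sum_\xi f(r,\xi)e_N(\xi\tau)=\Bigl(1-\frac{|\tau|}n\Bigr)\rho_r(\tau),\qquad|\tau|\le n,\quad 2\le r\le2n .
\end{equation}
In particular $\sum_\xi f(r,\xi)\le1$ for all $r$. Hence $f$ meets the requirements of the previous subsection, and $\|f\|\le1$. From now on the numbers $s_j$ refer to this function.

\begin{lemma}\label{transfer}
If $0<\delta\le1/10$ and $\delta n\ge1$, then $s_1\le11\delta+(7/\delta)^4w_n^2$.
\end{lemma}

\begin{proof}
Put $Q(u,v)^2\coloneqq\frac1N\sum_zf(z)|A_{u,v}(z)|^2$. Suppose first that $u$ and $v$ have norm at most one and are supported in intervals $I,J\subset\{1,\dots,n\}$ with $\max I<\min J$. Let $u_\theta(p)\coloneqq u(p)e(\theta p)$. Let $\Phi$ be the Fej\'er kernel, that is, the probability density on $[0,1]$ with Fourier coefficients $(1-|\tau|/n)_+$. By \eqref{fejer}, (A3) and (S),
\begin{equation}\label{local}
Q(u,v)^2=\frac nN\int_0^1\E|u_\theta^TX_nv|^2\,\Phi(\theta)\,d\theta\le w_n^2 .
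\end{equation}

Now let $u,v$ be arbitrary unit vectors. Define $Q'$ like $Q$, but with the sum restricted to $10\delta n\le r\le2n-10\delta n$. Each omitted $r$ contributes at most $1/N$, so $Q(u,v)^2\le Q'(u,v)^2+11\delta$. Split $\Z_N$ into at most $7/\delta$ arcs, each with at most $\delta n$ elements. By the triangle inequality it suffices to show that $Q'(u\mathbf 1_I,v\mathbf 1_J)\le w_n$ for any two of these arcs.

The left side vanishes unless $I+J$ contains some $r_0$ with $10\delta n\le r_0\le2n-10\delta n$. Translating the two vectors by opposite amounts does not change $|A_{u,v}|$. We may therefore assume that $I$ contains $x_0\coloneqq\lfloor r_0/2-2\delta n\rfloor$ and that $J$ contains $r_0-x_0$. Then $I$ and $J$ are intervals in $\{1,\dots,n\}$ with $\max I<r_0/2<\min J$, and \eqref{local} applies.
\end{proof}

\begin{proposition}\label{vanishing}
Assume (A1)--(A3) and (S), and let $w_n\to0$ along $\mathcal N$. If $\pi\in\mathcal B(2k)$ is not bipartite, then $t_n(\pi)\to0$ along $\mathcal N$.
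\end{proposition}

\begin{proof}
Lemma~\ref{transfer} gives $s_1\to0$, and then Lemma~\ref{halving} gives $s_2\to0$. Fix $T\subset\pi$ and insert \eqref{fejer} into the corresponding term of \eqref{tn}. The left side of \eqref{fejer} is bounded by one for all $\tau\in\Z$. The function
\[
\Psi\coloneqq\mathbf 1_{\Omega_T}\prod_b\bigl(1-|\ell_b^T|\bigr)^{-1}
\]
is Riemann integrable, because $|\ell_b^T|\le1/2$ on $\Omega_T$. By the reduction to boxes, it suffices to prove that
\[
\Sigma\coloneqq\frac1{N^{k+1}}\sum_{p_1\in I}\ \sum_{(z_b)}\ \prod_{b\in\pi}g_b(z_b)\,e_N\bigl(\xi_b\ell_b^T\bigr)
\]
tends to zero whenever $I\subset\{1,\dots,n\}$ and $|g_b|\le f$. Here each $z_b=(r_b,\xi_b)$ runs through $\Z_N^2$.

\emph{Case 1: $T\ne\emptyset$.} Put
\[
D(\zeta)\coloneqq\frac1N\Bigl|\sum_{p\in I}e_N(\zeta p)\Bigr|,\qquad F(\xi)\coloneqq\frac1N\sum_rf(r,\xi).
\]
Then $\sum D^2\le1$ and $\sum F\le1$. The vectors $u(x)=N^{-1/2}e_N(-\xi x)$ and $v(x)=N^{-1/2}$ show that $F(\xi)\le s_1$ for all $\xi$. In $\Sigma$ we sum over $p_1$, using (L1) and (L2), and then over $z_b$ for one block $b\in T$. Since $\frac1N\sum f\le1$ for each of the other blocks, we get
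\[
|\Sigma|\le\max_{\zeta,\pm}\sum_\xi F(\xi)D(\zeta\pm2\xi)\le\Bigl(\sum_\xi F(\xi)^2\Bigr)^{1/2}\le s_1^{1/2}.
\]

\emph{Case 2: $T=\emptyset$.} By (L2),
\[
\sum_b\xi_b\ell_b^T=\sum_{\{b,b'\}}\varepsilon_{bb'}[z_{b'},z_b],
\]
where the sum runs over the edges of the crossing graph. This graph contains an odd cycle. Choose a shortest one and note that it has no chords. Fix $z_b$ for all blocks outside the cycle. The edges leaving the cycle then only multiply the functions $g_b$ on the cycle by factors of modulus one. The sum over the remaining variables has the form treated in Lemma~\ref{odd}, with all functions bounded by $f$. Summing over the fixed variables gives $|\Sigma|\le s_2^{1/2}$.
\end{proof}

\subsection{The contributions for the ensemble \eqref{example}}
Let $h(\pi)$ be the number of blocks of $\pi$ that cross no other block. This is the height used in \cite{BDJ,Sch}.

\begin{proposition}\label{limit_example}
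For the ensemble \eqref{example} and $\pi\in\mathcal B(2k)$,
\[
\lim_{n\to\infty}t_n(\pi)=c^{k-h(\pi)}\,\frac{\vol(\Omega_\emptyset)}{2^k}\sum_\chi\int_{[0,1]^k}
e\Bigl(-2\sum_{\{b,b'\}}\varepsilon_{bb'}\chi_b\,y_by_{b'}\Bigr)dy .
\]
The outer sum runs over the proper colorings of $\pi$, and the inner sum over the edges of its crossing graph.
\end{proposition}

The inner sum is well defined, since $\varepsilon_{bb'}\chi_b=\varepsilon_{b'b}\chi_{b'}$ for a proper coloring.

\begin{proof}
If $b=\{i<j\}$ crosses no block, then $p_i=p_{j+1}$ by (L2), and its covariance is one. For any other block, both possible lags are non-zero linear forms, which vanish at only $O(n^k)$ points of the sum \eqref{tn}. This accounts for the factor $c^{k-h(\pi)}$, and we may assume $c=1$.

Then $\rho_r(\tau)=\frac12\sum_{\chi=\pm1}e(\chi\theta_r\tau)$. By \eqref{tn}, $t_n(\pi)$ is $2^{-k}$ times the sum, over all $T\subset\pi$ and all $\chi:\pi\to\{-1,1\}$, of
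\begin{equation}\label{term}
\frac1{n^{k+1}}\sum_{\mathbf x}\mathbf 1_{\Omega_T}(\mathbf x/n)\,e\Bigl(\sum_b\chi_b\theta_{r_b}\ell_b^T\Bigr).
\end{equation}
In each of the cases below we use the reduction to boxes.

Suppose $T\ne\emptyset$. By (L1), the sum over $p_1$ is a geometric sum with frequency $2\sum_{b\in T}\pm\theta_{r_b}$. It is $O(1/\delta)$ unless this frequency is within $\delta$ of an integer. Now $|\theta_r-r/m^2|\le2/m$. So for one $b\in T$, with the other block sums fixed, only $O((\delta+1/m)n)$ values of $r_b$ are exceptional. As $\delta>0$ is arbitrary, \eqref{term} tends to zero.

Suppose $T=\emptyset$. By (L2), the phase in \eqref{term} is
\[
\sum_{\{b,b'\}}\varepsilon_{bb'}\bigl(\chi_b\theta_{r_b}r_{b'}-\chi_{b'}\theta_{r_{b'}}r_b\bigr).
\]
Definition \eqref{theta} gives $s\theta_r\equiv(s'r''-s''r')/m-r's'/m^2$ modulo $1$. Hence
\begin{equation}\label{two}
s\theta_r-r\theta_s\equiv\frac{2(s'r''-s''r')}m,\qquad
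s\theta_r+r\theta_s\equiv-\frac{2r's'}{m^2}\pmod 1 .
\end{equation}

Assume first that two crossing blocks have the same color. Fix all variables except their sums $r$ and $s$. By \eqref{two} we are left with
\[
\frac1{n^2}\sum_{r,s=1}^{2n}\phi(r)\psi(s)\,e\Bigl(\pm\frac{2(s'r''-s''r')}m\Bigr),\qquad|\phi|,|\psi|\le1 .
\]
For large $n$ we have $r'',s''<3m$. Let $U$ be the matrix with entries $e(2xy/m)$, $0\le x<m$, $0\le y<3m$. Each row of $UU^*$ has at most two non-zero entries, and these equal $3m$. Thus $U$ has norm at most $\sqrt{6m}$. Up to reordering and complex conjugation, the kernel above is a submatrix of $U\otimes U^*$, so its norm is at most $6m$. The expression is therefore $O(m/n)$, and \eqref{term} tends to zero.

If $\chi$ is proper, the second relation in \eqref{two} turns the phase into $-2\sum\varepsilon_{bb'}\chi_by_by_{b'}$ with $y_b=r_b'/m$. Since $m\to\infty$ and $m=o(n)$, the points $(r/n,r'/m)$, $1\le r\le2n$, become equidistributed in $[0,2]\times[0,1]$. Hence \eqref{term} converges to $\vol(\Omega_\emptyset)$ times the stated integral.
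\end{proof}

\section{The Proofs of Theorem \ref{thm_lower}, Theorem \ref{thm_dich} and Theorem \ref{thm_example}}\label{sec_proofs}

The lower bound rests on a symmetry. Modulating both vectors in \eqref{weak} by the same frequency does not change the variance. A single pair of vectors therefore produces a family that is spread over the whole space.

\begin{proof}[Proof of Theorem \ref{thm_lower}]
By \eqref{factorial}, $\int e^{\lambda x^2}d\nu<\infty$ for all $\lambda<1$. This gives the upper bound.

By Lemma~\ref{reduction} and \eqref{factorial}, the law $\nu$ depends only on the covariances of the entries, and so does $w_n$. We may thus assume that $X_n$ is Gaussian. Passing to a subsequence, we also assume $w_n\to w$.

The entries in one row of $X_n$ are independent. The triangle inequality therefore gives
\begin{equation}\label{rows}
\bigl(\E|u^TX_nv|^2\bigr)^{1/2}\le n^{-1/2}\|u\|_1\|v\|_2 ,
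\end{equation}
and the same holds with $u$ and $v$ interchanged. Fix $K>2/w$. Take maximizers in \eqref{weak} and set their coordinates of modulus larger than $K/\sqrt n$ to zero. The deleted parts have $\ell^1$-norm at most $\sqrt n/K$. By \eqref{rows} we obtain vectors $u,v$ with
\[
\|u\|_2,\|v\|_2\le1,\qquad\|u\|_\infty,\|v\|_\infty\le\frac K{\sqrt n},\qquad
\bigl(\E|u^TX_nv|^2\bigr)^{1/2}\ge w_n-\frac2K .
\]

Let $u_\theta(p)\coloneqq u(p)e(\theta p)$, $v_\theta(p)\coloneqq v(p)e(\theta p)$ and $Z_\theta\coloneqq u_\theta^TX_nv_\theta$. The modulation multiplies the contribution of the $r$-th skew-diagonal by $e(\theta r)$. By (A1) and (A3), $\E|Z_\theta|^2$ does not depend on $\theta$. So for large $n$ and every $\theta$, the real or the imaginary part of $Z_\theta$ is a centered Gaussian variable of variance at least $(w_n-2/K)^2/2$.

Let $\lambda_j$ be the eigenvalues of $X_n$, with real orthonormal eigenvectors $\varphi_j$, and put
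\[
\omega_j(\theta)\coloneqq\tfrac12\bigl(|u_\theta^T\varphi_j|^2+|v_\theta^T\varphi_j|^2\bigr).
\]
Then $|Z_\theta|\le\sum_j\omega_j(\theta)|\lambda_j|$ and $\sum_j\omega_j(\theta)\le1$. Parseval's identity gives $\int_0^1\omega_j(\theta)\,d\theta\le K^2/n$. For $t\ge0$ it follows that
\[
\int_0^1(|Z_\theta|-t)_+\,d\theta\le\sum_j(|\lambda_j|-t)_+\int_0^1\omega_j(\theta)\,d\theta\le K^2\int(|x|-t)_+\,d\mu_n .
\]
We take expectations and let $n\to\infty$. With a standard Gaussian variable $G$ we find
\[
K^2\int(|x|-t)_+\,d\nu\ge\mathbb P\Bigl(\frac{w-2/K}{\sqrt2}\,|G|\ge t+1\Bigr)=\exp\Bigl(-\frac{(1+o(1))\,t^2}{(w-2/K)^2}\Bigr)
\]
as $t\to\infty$. On the other hand, H\"older's inequality and \eqref{factorial} give
\[
\int(|x|-t)_+\,d\nu\le(k!)^{1/(2k)}\,\nu(|x|>t)^{1-1/(2k)}
\]
for every $k$. The lower bound follows by letting first $t\to\infty$ and then $k,K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_dich}]
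Clearly (iii) implies (i). Theorem~\ref{thm_lower} shows that (i) implies (ii), and it gives the tail bounds when (ii) fails.

Assume (ii). By Lemma~\ref{reduction} and Proposition~\ref{vanishing}, only bipartite partitions contribute to the moments of $\nu$, each of them at most one in absolute value. Lemma~\ref{counting}(i) gives $\int x^{2k}d\nu\le16^k$ for all $k$, which implies (iii). For $k\le3$ the contributing partitions are exactly the non-crossing ones, by Lemma~\ref{counting}(ii). The moments of orders $2,4,6$ are thus $1,2,5$, and the odd moments vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_example}]
By Lemma~\ref{reduction} and Proposition~\ref{limit_example}, all moments of $\E\mu_n$ converge. We have $\vol(\Omega_\emptyset)\le1$, because $\#S_n(\pi)\le n^{k+1}$. By Lemma~\ref{counting}(i), the limiting moment of order $2k$ is at most $2^{-k}16^k=8^k$. Hence $\E\mu_n$ converges weakly to a symmetric measure $\beta_c$ supported in $[-2\sqrt2,2\sqrt2]$.

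Let $\phi$ be a $1$-Lipschitz function and $n\ge2$. The linear map from the Gaussian variables in \eqref{example} to $X_n$ is a contraction for the Hilbert--Schmidt norm. By the Hoffman--Wielandt inequality, $\int\phi\,d\mu_n$ is an $n^{-1/2}$-Lipschitz function of these variables. By Gaussian concentration, it deviates from its mean by more than $\delta$ with probability at most $2e^{-n\delta^2/2}$. The Borel--Cantelli lemma, applied to a countable convergence-determining family of such functions, gives almost sure convergence.

By Lemma~\ref{counting}(ii), the moments of $\beta_c$ of orders $2,4,6$ are $1,2,5$. A cyclic shift of a partition does not change $t_n$, so the eighth moment is $14+2\lim_n t_n(\pi_0)$. Number the blocks of $\pi_0$ by their smaller elements. There are two proper colorings, given by $\chi_1=\chi_2=-\chi_3=-\chi_4$. By (L2) we have $\varepsilon_{13}=\varepsilon_{24}=1$ and $\varepsilon_{14}=\varepsilon_{23}=-1$. For both colorings, the integral in Proposition~\ref{limit_example} equals
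\[
\mathcal I\coloneqq\int_{[0,1]^4}e\bigl(\pm2(y_1-y_2)(y_3-y_4)\bigr)dy
=\int_{[0,1]^2}\Bigl|\int_0^1e\bigl(2(y_1-y_2)y\bigr)dy\Bigr|^2dy_1\,dy_2>0 .
\]
Finally, consider the point with $p_1=1/4$ and all $r_b=1$. There $p_l=1/4$ for odd $l$ and $p_l=3/4$ for even $l$, so $(p_i-p_{i+1})(p_j-p_{j+1})<0$ for every block. This is an interior point of $\Omega_\emptyset$, which therefore has positive volume. As $h(\pi_0)=0$, the theorem holds with $\kappa=\vol(\Omega_\emptyset)\,\mathcal I/4>0$.
\end{proof}

We close with a comment on the scope of the arguments.

\begin{remark}
By Theorems \ref{thm_dich} and \ref{thm_example}, the ensemble \eqref{example} has $w_n\to0$, while $t_n(\pi_0)$ has a positive limit. The restriction to non-bipartite partitions in Proposition~\ref{vanishing} is therefore necessary.

We do not claim that the constant $4$ in Theorem~\ref{thm_dich} is optimal, and we do not determine the exact exponent of the Gaussian tails. Condition (S) enters Theorem~\ref{thm_dich} only through Proposition~\ref{vanishing}, where it lets us describe each block by a single frequency. We do not know whether the dichotomy holds under (A1)--(A3) alone.
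\end{remark}

\end{document}
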